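# Ranking Functions, Unfolding Bursts and Completeness for Probabilistic Lambda Calculus

Claude

*Autonomous unpublished manuscript*

*Abstract*—Kenyon-Roberts and Ong proved that a term of call-by-value probabilistic PCF with continuous sampling is almost surely terminating (AST) if it has an antitone ranking function with respect to some reduction strategy. They conjectured that such a function exists whenever every reachable term is AST. We strengthen their theorem to an equivalence by letting a strategy perform a finite *burst* of deterministic reductions as one step. Every term reachable from a program is AST if and only if the program has a ranking function with respect to a burst strategy. A single strategy and a single bounded ranking function serve for all such programs over a given countable set of Borel primitives. If the primitives are definable in an o-minimal structure, the ranking function can be an explicit rational-valued step function on each syntactic shape. For effectively given semialgebraic primitives it is computable over the reals. The original strategies do not suffice: we give a term built from one loop with piecewise linear arithmetic, all of whose reachable terms are AST, that has no everywhere finite antitone ranking function for any of them. The conjecture is therefore false as stated.

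## I. INTRODUCTION

A probabilistic program is usually expected to terminate with probability 1, that is, to be *almost surely terminating* (AST). The standard way to prove this is to exhibit a *ranking function*, a non-negative function of the program state that decreases in expectation. A method of this kind is *complete* if every program with the intended property has such a certificate.

Kenyon-Roberts and Ong [1] developed ranking functions for PPCF, a higher-order language with recursion and continuous sampling. Their most general result is the Confluent Ranking Theorem [1, Thm. VI.15]: a term is AST if it has a ranking function, possibly antitone and possibly sparse, with respect to some reduction strategy. These certificates account for every reachable term, including those reached with probability 0. The natural target for completeness is therefore the class of terms from which every reachable term is AST. We call such terms *hereditarily AST*. The conjecture in [1, Conj. VIII.1] is that they all have antitone ranking functions.

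Several completeness results have appeared since. Majumdar and Sathiyanarayana [4] treat programs with discrete sampling. On general state spaces, the drift and variant rule of Labbadi et al. [5] is complete for each fixed initial state (see also [6]), and its invariant may omit states that are almost never visited. Kenyon-Roberts's thesis [2] also announces a complete method for PPCF; we discuss it in Sec. VII. Our aim is a certificate that is finite and valid at *every* reachable term, and that has a simple explicit form.

### Contributions

We change one thing in the method of [1]. A strategy may perform a finite sequence of deterministic reductions, called a *burst*, as one step, and the ranking function has to decrease only once for the whole burst. Such a strategy can unfold a recursion many times before the unfoldings are needed. The results below hold for any countable set of Borel primitives unless stated otherwise.

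*Soundness* (Thm. III.6). A term with an antitone or antitone sparse ranking function with respect to a burst strategy is hereditarily AST. This contains [1, Thm. VI.15].

*Completeness* (Thm. IV.2). For each δ > 0 there is one burst strategy, and one function with values in [0, 1+δ], that rank every hereditarily AST term. The decrease required is the constant 1, however slowly the term terminates. The same pair characterises ordinary AST if the ranking conditions are required only almost surely.

*Explicit certificates* (Thm. V.1). For primitives definable in an o-minimal structure, the ranking function can be obtained by running the term on a finite grid of rational traces. For effectively given semialgebraic primitives it is computable over the reals, and hereditary AST reduces to the termination of a deterministic search.

*Necessity* (Thm. VI.1). There is a hereditarily AST term with no antitone ranking function, sparse or not, for any strategy whose bursts have bounded length on each syntactic shape. This refutes [1, Conj. VIII.1] and shows that our theorem is strictly stronger than [1, Thm. VI.15].

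*Outline:* Sec. II recalls PPCF. Sec. III introduces burst strategies and proves soundness, and Sec. IV proves completeness. Sec. V constructs the explicit certificates, and Sec. VI gives the counterexamples. Sec. VII discusses related work.

*Additional materials:* Three lemmas about the operational semantics are proved in the appendices.

## II. PROBABILISTIC PCF

### A. Syntax and reduction

Fix a countable set of Borel functions $\mathrm{op}:\mathbb R^n\to\mathbb R$, the *primitives*, and let $I=[0,1]$. Following [1], types, values and terms are

$$A,A' ::= \mathsf R\mid A\to A' \qquad\qquad V::=\lambda x.M\mid \underline a\quad(a\in\mathbb R)$$

$$M,N::=V\mid x\mid M\,N\mid \mathrm{op}(M_1,\dots,M_n)\mid \mathsf Y M\mid \mathsf{if}(M<0,N_1,N_2)\mid\mathsf{sample}.$$

Terms are simply typed, with $\mathsf YM:A\to A'$ when $M:(A\to A')\to(A\to A')$. We write $\Lambda^0$ for the set of closed terms. The reduction rules are

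$$(\lambda x.B)V\to B[V/x],\qquad \mathrm{op}(\underline{a_1},\dots,\underline{a_n})\to\underline{\mathrm{op}(a_1,\dots,a_n)},$$

$$\mathsf{if}(\underline a<0,N_1,N_2)\to N_1\text{ if }a<0,\text{ and }N_2\text{ otherwise},$$

$$\mathsf Y\lambda x.B\to\lambda z.\,B[\mathsf Y\lambda x.B/x]\,z\quad(z\text{ fresh}),\qquad \mathsf{sample}\to\underline a\quad(a\in I).$$

*Evaluation*, or call-by-value (CBV) reduction, applies these rules in the contexts

$$E::=[\,]\mid E\,M\mid V\,E\mid \mathrm{op}(\underline{a_1},\dots,\underline{a_k},E,M,\dots,M)\mid\mathsf YE\mid\mathsf{if}(E<0,N_1,N_2).$$

The set $Rch(M)$ consists of the terms reachable from $M$ by evaluation.

The *skeleton* of a term is obtained by replacing its numerals with placeholders. We write $\sigma[\vec a]$ for the term with skeleton $\sigma$ and numerals $\vec a$. This identifies $\Lambda^0$ with a countable disjoint union of Euclidean spaces and gives it a Borel structure.

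Skeletons reduce by the same rules, with a conditional free to take either branch. Without the $\mathsf Y$-rule, reduction of skeletons at arbitrary positions is finitely branching and strongly normalising. This follows from strong normalisation of the simply typed nondeterministic lambda calculus [7], as in [1, App. A]. By König's lemma, these reduction sequences from the skeleton of $N$ have a maximum length $h(N)$, the *height* of $N$. Each of the rules above other than the $\mathsf Y$-rule lowers the height.

### B. Trace semantics

A *trace* is an element of $I^{\mathbb N}$, which carries the product Lebesgue measure $\mu$. Evaluation on a trace $s$ uses the entries of $s$, in order, as the results of $\mathsf{sample}$. Let $S(N,s)$ be the number of entries consumed if $N$ terminates on $s$, and $\infty$ otherwise. For a finite sequence $v$ of elements of $I$, put

$$q_v(N)=\mu\{t\mid S(N,v\,t)<\infty\}.$$

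Thus $N$ is AST iff $q_\emptyset(N)=1$. The term $M$ is *hereditarily AST* if every term in $Rch(M)$ is AST.

**Lemma II.1.** *A closed term $M$ is hereditarily AST iff $q_v(M)=1$ for every $v$.*

*Proof.* If evaluation leads from $M$ to $N$ and consumes exactly $v$, then $q_\emptyset(N)=q_v(M)$. This gives the "if" direction. Conversely, let $M$ be hereditarily AST. Evaluate it using $v$ until it becomes a value or requests a sample beyond $v$. One of these must happen, since no reachable term diverges without sampling. The resulting term $N$ is reachable, so $q_v(M)=q_\emptyset(N)=1$. □

## III. BURST STRATEGIES

### A. Strategies and ranking functions

As in [1, Def. VI.1], the rules other than sampling may be applied at any position. Sampling is allowed at *admissible* positions, meaning those that are not inside a $\lambda$ which is itself inside the argument of an application or of $\mathsf Y$. We add one administrative rule, also allowed at any position:

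$$\mathsf YM\to(\lambda g.\mathsf Y\lambda x.\,g\,x)\,M\qquad\text{if $M$ is not an abstraction.}\tag{wrap}$$

All reductions other than sampling are called *deterministic*.

**Definition III.1.** A *burst* is a finite non-empty sequence of deterministic reductions. It is *charged* if it contains a $\mathsf Y$-reduction or a wrap.

A *burst strategy* $r$ is a Borel partial function on $\Lambda^0$, defined at least at all non-values. It assigns to $N$ either an admissible occurrence of $\mathsf{sample}$ in $N$ or a burst starting from $N$, given as a list of positions. Terms where $r$ is undefined are *final*.

An *$r$-run* performs the chosen steps until it reaches a final term. Drawing the samples independently and uniformly makes it a Markov chain. We write $Rch_r(M)$ for the set of terms on $r$-runs from $M$, with all sample values allowed.

The strategies of [1], which we call *ordinary*, are those in which each burst is a single reduction other than a wrap.

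**Definition III.2.** Let $f:\Lambda^0\to[0,\infty)$ be Borel and let $\epsilon:[0,\infty)\to(0,\infty)$ be antitone (non-increasing). The *ranking condition* at a non-final term $N$ is:

1. $f(N)\ge f(N')+\epsilon(f(N))$, if $r$ chooses a charged burst leading to $N'$;
2. $f(N)\ge f(N')$, if $r$ chooses an uncharged burst leading to $N'$;
3. $f(N)\ge\int_I f(N_a)\,da$, if $r$ chooses a sample and $N_a$ is the result of replacing it by $\underline a$.

We call $f$ an *antitone ranking function on $M$ w.r.t. $r$* if, for some $\epsilon$, the condition holds throughout $Rch_r(M)$. It is an *almost-sure* antitone ranking function if, with probability 1, the condition holds throughout the run from $M$. We omit "antitone" when $\epsilon=1$.

An *antitone sparse* ranking function is instead given on a Borel set $D\ni M$. From each non-final $N\in D\cap Rch_r(M)$, every run must reach, after at least one step, a first term $O$ that is in $D$ or is final. We require

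$$f(N)\ge\mathbb E\big[f(O)+\epsilon(f(O))\cdot c\big],$$

where $c$ counts the charged steps from $N$ to $O$, and $f(O)$ is read as 0 if $O\notin D$.

For ordinary strategies, the antitone and antitone sparse notions are those of [1, Defs. VI.13 and VI.14]. We read "will eventually reach" there as a statement about every run, as the proof of [1, Thm. IV.5] does. In [1], strategies and ranking functions are given only on reachable terms. This makes no difference, because measurable functions on a subspace extend to Borel functions, and a strategy can be completed by CBV steps.

### B. Soundness

For an antitone $\epsilon$ and $n\ge1$, put

$$\rho(n)=\inf_{c>0}\Big(\frac1c+\frac1{n\,\epsilon(c)}\Big).$$

Then $\rho(n)\to0$ as $n\to\infty$.

**Lemma III.3** (Tail bound). *Let $f$ be an antitone ranking function on $M$ w.r.t. $r$, and let $N\in Rch_r(M)$. The number $C$ of charged steps in the run from $N$ satisfies*

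$$\mathbb P(C\ge n)\le f(N)\,\rho(n).$$

*The same holds for sparse $f$ when $N\in D\cap Rch_r(M)$, and for almost-sure $f$ when $N=M$.*

*Proof.* Divide the run into stages. A stage is a single step or, in the sparse case, a passage from $D$ to the next term that is in $D$ or final. Let $Z_t$ be the value of $f$ after $t$ stages, kept constant once the run ends. Let $c_t$ count the charged steps in the next stage. In every case

$$\mathbb E[Z_{t+1}+\epsilon(Z'_t)\,c_t\mid\mathcal F_t]\le Z_t,$$

where $\mathcal F_t$ is the history of the first $t$ stages, and $Z'_t$ is $Z_{t+1}$ in the sparse case and $Z_t$ otherwise.

Hence $(Z_t)$ is a non-negative supermartingale, and $\mathbb E\sum_t\epsilon(Z'_t)c_t\le f(N)$. The maximal inequality gives $\mathbb P(\sup_t Z_t>c)\le f(N)/c$. On the complementary event the sum is at least $\epsilon(c)\,C$. Markov's inequality now gives the bound. □

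The next two lemmas compare a step of an arbitrary strategy with evaluation. They are proved in App. A.

**Lemma III.4** (Invariance). *If a closed term $N$ reduces deterministically to $N'$, at any position, then $S(N,s)=S(N',s)$ for every trace $s$.*

**Lemma III.5** (Early sampling). *Let $N$ be closed, and let $N_a$ be the result of replacing a fixed admissible occurrence of $\mathsf{sample}$ by $\underline a$. There is a prefix-free Borel set $U$ of finite sequences such that, for all $a\in I$:*

1. *$S(N,u\,a\,t)=1+S(N_a,u\,t)$ for all $u\in U$ and all traces $t$;*
2. *$S(N,s)=S(N_a,s)$ if no prefix of $s$ lies in $U$.*

**Theorem III.6** (Soundness). *Let $M$ be closed and let $r$ be a burst strategy.*

1. *If $M$ has an antitone or antitone sparse ranking function w.r.t. $r$, then $M$ is hereditarily AST.*
2. *If $M$ has an almost-sure antitone ranking function w.r.t. $r$, then $M$ is AST.*

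*Proof.* (1) Uncharged steps lower the height, so a run with finitely many charged steps is finite. By Lem. III.3, the run from every $N\in Rch_r(M)$ is therefore almost surely finite. In the sparse case we also use the fact that every run from $N$ reaches $D$ or ends.

We prove by induction on the length of $v$ that $q_v=1$ on $Rch_r(M)$. Let $N\in Rch_r(M)$ be non-final, with random successor $N'$. We claim that

$$q_v(N)\ge\mathbb E\,q_v(N').\tag{1}$$

For a burst, equality holds by Lem. III.4. For a sample, take $U$ from Lem. III.5 and distinguish two cases.

- Suppose $v=u\,a\,v'$ with $u\in U$. Then $q_v(N)=q_{uv'}(N_a)$. This equals 1 by the induction hypothesis, since $N_a\in Rch_r(M)$ and $uv'$ is shorter than $v$.
- Otherwise, any prefix of $v\,t$ that lies in $U$ contains the whole of $v$. The entry following that prefix is uniform and independent of the other entries. Lem. III.5 and Fubini's theorem give $q_v(N)=\int_Iq_v(N_a)\,da$.

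This proves (1). Final terms are values, where $q_v=1$. Iterating (1) shows that $q_v(N)$ is at least the probability that the run from $N$ is finite, which is 1. Lem. II.1 completes the proof.

(2) For $v=\emptyset$ the first case cannot occur, so (1) holds at every non-final term. The run from $M$ is almost surely finite by Lem. III.3, and hence $q_\emptyset(M)=1$. □

## IV. COMPLETENESS

The idea is to unfold all recursions so far in advance that evaluation will probably finish without another $\mathsf Y$-reduction. Define

$$W_0(B)=\mathsf Y\lambda x.B,\qquad W_{k+1}(B)=\lambda z.\,B[W_k(B)/x]\,z.$$

One $\mathsf Y$-reduction takes $W_0(B)$ to $W_1(B)$. If $\mathsf Y$-reductions take $W_{k-1}(B)$ to $W_k(B)$, then performing them in each substituted copy takes $W_k(B)$ to $W_{k+1}(B)$.

The *$n$-th unrolling* $N^{[n]}$ of $N$ is formed in two stages. First wrap every $\mathsf Y$ that is not applied to an abstraction. Then replace each subterm $\mathsf Y\lambda x.B$ by $W_n(B)$, innermost first. If $N$ contains $\mathsf Y$ and $n\ge1$, this describes a charged burst from $N$ to $N^{[n]}$. Its list of positions depends only on $n$ and the skeleton of $N$.

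Call a term *blocked* if it has the form $E[\mathsf Y\lambda x.B]$. Evaluation of $N$ reaches a value or a blocked term within $h(N)$ steps. Let $p(N)$ be the probability that it reaches a blocked term. The function $p$ is Borel, is 1 on blocked terms and is 0 on values. At every other term,

$$p(N)=\mathbb E\,p(N'),\qquad\text{where $N'$ is the CBV successor of $N$.}\tag{2}$$

The following form of the classical unwinding theorem is proved in App. B.

**Lemma IV.1** (Unwinding). *If a closed term $N$ terminates on $s$, then for all sufficiently large $n$ the term $N^{[n]}$ terminates on $s$ without a $\mathsf Y$-reduction. Consequently, if $N$ is AST then $p(N^{[n]})\to0$.*

**Theorem IV.2** (Completeness). *For every $\delta>0$ there are a burst strategy $r_\delta$ and a Borel function $f_\delta:\Lambda^0\to[0,1+\delta]$ such that, for every closed term $M$, the following are equivalent:*

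1. *$M$ is hereditarily AST;*
2. *$f_\delta$ is a ranking function on $M$ w.r.t. $r_\delta$;*
3. *$M$ has an antitone or antitone sparse ranking function w.r.t. some burst strategy.*

*Moreover, $M$ is AST iff $f_\delta$ is an almost-sure ranking function on $M$ w.r.t. $r_\delta$.*

*Proof.* Put $f_\delta=(1+\delta)\,p$. Suppose that $N$ is blocked and that $f_\delta(N^{[n]})\le\delta$ for some $n\ge1$. Then $r_\delta$ chooses the burst to $N^{[n]}$ for the least such $n$. At every other non-value it chooses the CBV step, and values are final. This strategy is Borel, because $p$ and each map $N\mapsto N^{[n]}$ are Borel.

The ranking condition, with $\epsilon=1$, holds at every non-value $N$ that is AST. If $N$ is not blocked, this is (2). If $N$ is blocked, Lem. IV.1 provides a suitable $n$, and

$$f_\delta(N)=1+\delta\ge 1+f_\delta(N^{[n]}).$$

CBV steps preserve hereditary AST by definition, and bursts preserve it by Lems. II.1 and III.4. So (1) implies (2). Clearly (2) implies (3), and (3) implies (1) by Thm. III.6.

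Finally, bursts and deterministic CBV steps preserve AST. A CBV sample step preserves it almost surely, since $q_\emptyset(N)=\int_I q_\emptyset(N_a)\,da$. The run from an AST term therefore almost surely consists of AST terms, at which the ranking condition holds. The converse is Thm. III.6(2). □

*Remark* IV.3. If every $\mathsf Y$ in $M$ is applied to an abstraction, the same is true of all its reducts. The wrap rule is then never used, and the unrolling bursts consist only of the $\mathsf Y$-reductions of [1].

**Example IV.4** (A loop with waiting). Write $P\oplus_xQ$ for $\mathsf{if}(\mathsf{sample}-x<0,P,Q)$. Let $\mathrm{dbl}(x)$ be $2x$ for $x<1/2$, and $2x-1$ otherwise. Define

$$L=\mathsf Y\lambda w.\lambda x.\ \mathsf{if}\big({-x}<0,\ (\underline0\oplus_{1/2}w\,(\mathrm{dbl}(x)))\oplus_x w\,x,\ \underline0\big),$$

$$M_\star=(\lambda x.\lambda g.\,g\,x)\ \mathsf{sample}\ (\lambda y.L\,y).$$

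A call of $L$ on 0 returns. A call on $x\in(0,1]$ makes a *trial*. With probability $1-x$ the trial *stays*, and $L$ is called on $x$ again. Otherwise a fair coin is *tossed*, and the program either stops or continues with $\mathrm{dbl}(x)\in I$.

Each round of trials ends almost surely, and each toss stops the program with probability $1/2$. So all these calls are AST, and $M_\star$ is hereditarily AST.

Here is a certificate in closed form. Write $W_m$ for the $m$-th unfolding of $L$, so that $W_0=L$. The strategy evaluates the argument of a call first. At $L\,\underline a$ it bursts to $W_m\,\underline a$, where $m=\lceil1/a\rceil$, or $m=1$ if $a=0$. Elsewhere it follows CBV. Put

$$f(W_m\,\underline a)=2+2(1-a)^m\qquad(\text{with }0^0=1),$$

except that $f(W_m\,\underline0)=0$ for $m\ge1$. At the remaining reachable terms, take the expected value of $f$ at the next call, counting termination as 0.

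A burst lowers $f$ from 4 to at most 3. For $m\ge1$ and $a>0$, the expected value at the next call is at most

$$a\cdot\tfrac12\cdot4+(1-a)\big(2+2(1-a)^{m-1}\big)=f(W_m\,\underline a).$$

So $f$ is a ranking function on $M_\star$.

## V. EXPLICIT RANKING FUNCTIONS

The function $f_\delta$ is defined by integration. For common primitives, a finite count can take its place.

An expansion of the real field is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals. Examples are the real field itself, whose definable functions are the semialgebraic ones, and its expansion by $\exp$. We use *uniform finiteness*: in a definable family of subsets of $\mathbb R$, the number of connected components is bounded [8, Ch. 3].

**Theorem V.1** (Step-function certificates). *Suppose the primitives are definable in an o-minimal expansion of the real field. There is a function $F:\Lambda^0\to[0,4)$ with the following properties.*

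1. *On each skeleton, $F$ is definable and takes finitely many values, all rational.*
2. *At a blocked term $N$, let $r_F$ burst to $N^{[n]}$ for the least $n\ge1$ with $F(N^{[n]})\le2$, if there is one. At all other non-values, let $r_F$ follow CBV. Then $M$ is hereditarily AST iff $F$ is a ranking function on $M$ w.r.t. $r_F$. Likewise, $M$ is AST iff $F$ is an almost-sure ranking function on $M$ w.r.t. $r_F$.*
3. *If the primitives are semialgebraic and given effectively by formulas with rational coefficients, then $F$ is computable by a machine with exact real arithmetic and comparisons [9].*

*Proof.* Fix a skeleton $\sigma$ of height $h$. Evaluation of $\sigma[\vec a]$ consumes at most $h$ samples before reaching a value or a blocked term. Let $A_\sigma(\vec a)\subseteq I^h$ be the set of sample sequences on which it becomes blocked. Its volume is $p(\sigma[\vec a])$.

This family of sets is definable. Indeed, it is a finite union, over sequences of branch outcomes, of sets given by sign conditions on compositions of primitives. By uniform finiteness, there is a least $K\ge1$ such that, for all $\vec a$, every axis-parallel line meets $A_\sigma(\vec a)$ in at most $K$ connected components.

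Put $m=9\cdot2^h(h+1)K$. Let $\gamma(\sigma[\vec a])$ be the proportion of the grid

$$\Big\{\tfrac1{2m},\tfrac3{2m},\dots,\tfrac{2m-1}{2m}\Big\}^h$$

that lies in $A_\sigma(\vec a)$. Define

$$F(N)=3\gamma(N)+1-2^{-h(N)}.$$

The range of $F$ and property (1) are immediate.

An interval $J\subseteq I$ contains between $m|J|-1$ and $m|J|+1$ points of the one-dimensional grid. So replacing Lebesgue measure by the grid measure in one coordinate changes the measure of $A_\sigma(\vec a)$ by at most $K/m$. Doing this in each coordinate in turn gives $|\gamma-p|\le hK/m\le2^{-h}/9$. Hence, for all $N$,

$$3p(N)+1-\tfrac43\,2^{-h(N)}\ \le\ F(N)\ \le\ 3p(N)+1-\tfrac23\,2^{-h(N)}.\tag{3}$$

Let $N$ be neither a value nor blocked. Its CBV successor $N'$ has height at most $h(N)-1$. By (2) and (3),

$$\mathbb E\,F(N')\le3p(N)+1-\tfrac43\,2^{-h(N)}\le F(N).$$

If $N$ is blocked, then $\gamma(N)=1$ and $F(N)\ge3$. The ranking condition therefore holds at $N$ whenever some $n\ge1$ has $F(N^{[n]})\le2$. If $N$ is AST, such an $n$ exists by Lem. IV.1, because $F\le3p+1$. Property (2) now follows exactly as in Thm. IV.2.

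For (3), compute $h$ by exploring the finite reduction tree of $\sigma$. Then compute $K$ by trying $K=1,2,\dots$ with Tarski's decision procedure. Quantifier elimination turns membership of each grid point in $A_\sigma(\vec a)$ into finitely many polynomial sign tests on $\vec a$. □

All the inequalities in this proof hold automatically, except for the existence of a burst length. This isolates the one remaining proof obligation.

**Corollary V.2.** *For primitives as in Thm. V.1(3), a closed term $M$ is hereditarily AST iff the deterministic real-arithmetic procedure*

$$n:=1;\quad\textbf{while }F(N^{[n]})>2\textbf{ do }n:=n+1$$

*terminates for every blocked $N\in Rch_{r_F}(M)$.*

*Proof.* If it always terminates, the preceding proof shows that $F$ is a ranking function on $M$, and Thm. III.6 applies. Conversely, if $M$ is hereditarily AST then every term in $Rch_{r_F}(M)$ is AST, and Lem. IV.1 applies. □

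## VI. BURSTS ARE NECESSARY

### A. The completeness conjecture

Call a burst strategy *finitary* if, for each skeleton, the bursts chosen at terms with that skeleton have bounded length. Every ordinary strategy is finitary.

**Theorem VI.1.** *The hereditarily AST term $M_\star$ of Ex. IV.4 has neither an antitone ranking function nor an antitone sparse ranking function w.r.t. any finitary strategy. In particular, [1, Conj. VIII.1] is false.*

The reason is that Lem. III.3 imposes one rate $\rho$ on all reachable terms, whereas the binary digits of a sample can encode waiting times that defeat any given rate. To handle arbitrary strategies, we measure time by the number of samples consumed.

**Lemma VI.2.** *For any burst strategy and any closed $N$, the probability that the run from $N$ ends within $k$ steps is at most $\mu\{s\mid S(N,s)\le k\}$.*

*Proof.* Use induction on $k$. A final term is a value and has $S=0$. A burst preserves $S$ by Lem. III.4. For a sample step, Lem. III.5 and Fubini's theorem give

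$$\mu\{S(N,\cdot)\le k\}\ge\int_I\mu\{S(N_a,\cdot)\le k-1\}\,da.\qquad\square$$

*Proof of Thm. VI.1.* Suppose that $f$ is such a function, for a finitary strategy $r$ and an antitone $\epsilon$. Let $D$ be its domain, which is $\Lambda^0$ in the non-sparse case.

*Step 1: a common rate.* Consider the initial segments of $r$-runs from $M_\star$ that contain at most $n$ charged steps. Record only their skeletons and which steps are charged. These records form a tree, which is finitely branching because $r$ is finitary. It has no infinite branch, because uncharged steps lower the height. So the segments have length at most some $b(n)$.

Let $N\in D\cap Rch_r(M_\star)$, and let $n\ge1$ be at least the number of charged steps on some run from $M_\star$ to $N$. A run from $N$ with fewer than $n$ charged steps ends within $b(2n)$ steps. Lems. III.3 and VI.2 therefore give

$$\mu\{S(N,\cdot)>b(2n)\}\le f(N)\,\rho(n).\tag{4}$$

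*Step 2: a slow argument.* Put $m_1=1$. Given $m_j$, choose $n_j\ge j$ and then $m_{j+1}\ge m_j+2$ such that

$$\rho(n_j)\le 2^{-m_j}/j,\qquad 2^{m_j+1-m_{j+1}}\,b(2n_j)\le\tfrac12.$$

Let $x=\sum_j2^{-m_j}$. The map $\mathrm{dbl}$ shifts binary digits, so all iterates of $x$ lie in $(0,1)$. Moreover $x_j:=\mathrm{dbl}^{m_j}(x)\le2^{m_j+1-m_{j+1}}$. By Bernoulli's inequality,

$$(1-x_j)^{b(2n_j)}\ge\tfrac12.\tag{5}$$

*Step 3: the strategy can reach this argument.* Consider a term $(\lambda x.\lambda g.\,g\,x)\ \mathsf{sample}\ G$ with $G$ an abstraction. Its only deterministic redexes are inside $G$. Its only admissible sample is the displayed one. Such a term is not a value, and the run from $M_\star$ is almost surely finite, as in the proof of Thm. III.6. So $r$ chooses the displayed sample after finitely many bursts.

Giving this sample the value $x$ produces a term $N_x\in Rch_r(M_\star)$. By Lem. III.4, $S(N_x,\cdot)=S(L\,\underline x,\cdot)$.

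Continue the run from $N_x$, giving every further sample the value 1. Let $N$ be a term on this run, reached after $k$ further samples. Applying Lems. III.4 and III.5 to each step gives a map $\iota$ on traces with

$$S(N,s)\ge S(L\,\underline x,\iota(s))-k.\tag{6}$$

The map $\iota$ inserts at most $k$ entries equal to 1. Whether it inserts an entry at a given place is determined by the preceding entries.

The term $L\,\underline x$ stays forever on the trace $(1,1,\dots)$, so (6) shows that $N$ is not a value. The run is therefore infinite, and it visits $D$ infinitely often. Fix $N\in D$ on it, with the corresponding $k$ and $\iota$.

*Step 4: the contradiction.* Let $s$ have law $\mu$. Conditionally on the preceding entries, each entry of $\iota(s)$ is either uniform or equal to 1. An entry 1 makes a trial stay and makes a toss continue. Since only finitely many entries are inserted, each round of trials still ends almost surely.

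It follows from (5) that, with probability at least $2^{-m_j}\cdot\frac12$, evaluation of $L\,\underline x$ on $\iota(s)$ survives $m_j$ tosses and then stays $b(2n_j)$ times. If $m_j>k$, then $S(N,s)>b(2n_j)$ on this event, by (6). For all large $j$, (4) now gives

$$2^{-m_j-1}\le f(N)\,\rho(n_j)\le f(N)\,2^{-m_j}/j.$$

Thus $f(N)\ge j/2$ for all large $j$, which is impossible. □

### B. Ordinary strategies are stronger than call-by-value

Had the conjecture been true, alternative strategies would have added no proving power, as observed in [1, Sec. VI]. In fact they do add power.

**Proposition VI.3.** *With a suitable Borel primitive, there is a term that has a ranking function w.r.t. an ordinary strategy but no antitone ranking function w.r.t. CBV. It terminates on every trace, with 2 $\mathsf Y$-reductions on average.*

*Proof.* For $y\in(0,1]$, let $\kappa(y)$ be the integer $k$ with $2^{-k}<y\le2^{1-k}$. Let $g(x,y)$ be the number of consecutive zeros after the $\kappa(y)$-th binary digit of $x$. Take it to be 0 if that number is infinite or if $(x,y)\notin[0,1)\times(0,1]$. Put

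$$M'=\big(\mathsf Y\lambda w.\lambda n.\,\mathsf{if}(-n<0,\ w\,(n-1),\ \underline0)\big)\ g(\mathsf{sample},\mathsf{sample}).$$

With samples $x$ and $y$, this term terminates after $1+g(x,y)$ $\mathsf Y$-reductions. For every $y\in(0,1]$ we have $\int_I g(x,y)\,dx=1$.

Consider the strategy that draws $y$ first and otherwise follows CBV. The expected number of remaining $\mathsf Y$-reductions is finite at every term it reaches. This expectation is a ranking function.

CBV draws $x$ first. Suppose that $f$ is an antitone ranking function w.r.t. CBV. Put $m_1=1$, and choose $n_j$ and $m_{j+1}>m_j+n_j$ with $\rho(n_j)\le2^{-m_j}/j$. Let $N$ be the term reached on drawing $x=\sum_j2^{-m_j}$. With probability $2^{-m_j}$ we have $\kappa(y)=m_j$, and then at least $n_j$ $\mathsf Y$-reductions remain. Lem. III.3 gives $f(N)\ge j$ for every $j$, a contradiction. □

Allowing the primitives of these two examples, we obtain strict inclusions between the classes of terms that have an antitone ranking function w.r.t. each kind of strategy:

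$$\text{CBV}\ \subsetneq\ \text{ordinary strategies}\ \subsetneq\ \text{burst strategies}\ =\ \text{hereditarily AST}.$$

*Remark* VI.4. The partial function $M'\mapsto2$ is a sparse ranking function w.r.t. CBV, and it has no real-valued extension to an antitone ranking function. So the extension statements [1, Thms. IV.5 and V.8] fail as stated. The termination criteria deduced from them remain valid, being special cases of Thm. III.6, whose proof does not use extensions.

## VII. RELATED WORK AND FURTHER DIRECTIONS

The language, the admissible reductions, and antitone and sparse ranking functions are due to Kenyon-Roberts and Ong [1]. The antitone condition was inspired by McIver et al. [3]. For ordinary strategies, the passage from a strategy back to CBV in Thm. III.6 corresponds to [1, Cor. VI.12 and Thm. VI.16]. We proved it directly in order to cover bursts.

The abstract of Kenyon-Roberts's thesis [2] describes a complete method based on the same three extensions as [1]. We have seen only part of its front matter, so we cannot compare its definitions or examples with ours. We claim no novelty for the mere existence of a complete rule for AST of PPCF. Thm. VI.1 shows that a completeness theorem for antitone ranking functions must depart from the definitions of [1], for example by disregarding null sets or by allowing infinite ranks.

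Majumdar and Sathiyanarayana [4] prove relative completeness, in arithmetic, of their own rule and of the rule of [3], for discrete sampling. They leave continuous sampling open. Thm. V.1 supplies definable and computable certificates for continuous sampling with semialgebraic primitives, although we do not develop a program logic. The rules of [5, 6] apply to general Markov processes and use measurable drift and variant functions on an invariant chosen for the initial state. Our certificate is one bounded function, independent of the program, and for hereditarily AST terms no state is discarded. Beutner and Ong [10] give a different characterisation of AST for higher-order programs with continuous distributions, using intersection types.

Several ingredients are classical. The choice of burst length reflects the zero–one law for termination [11]: a uniformly positive chance of terminating from every state implies AST. State-dependent drift criteria [12] also let a time horizon depend on the state, but they average over many random transitions. Here the horizon is stored in the term, and each ranking condition involves at most one sample. The adequacy and unwinding arguments follow [13, 14]. The grid estimate in Sec. V is the principle of Davenport [15], and approximation of volumes of definable sets is studied in [16].

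*Further directions:* Our theorems do not decide termination, since the search in Cor. V.2 must still be shown to halt. Unrolled terms can also be very large. A symbolic representation of unfoldings, as in Ex. IV.4, might allow burst lengths and ranking functions to be synthesised from templates.

*Conclusions:* Charging once for each finite burst makes the confluent ranking method sound and complete for hereditary AST, with bounded ranking functions and constant decrease. If burst lengths are bounded on each skeleton, the method is incomplete, even with antitone and sparse ranking functions.

## APPENDIX A. SUPPLEMENTARY MATERIALS FOR SEC. III

### Proof of Lem. III.4

Fix a trace $s$. Evaluation is then deterministic, with a counter recording the next unread entry. Write $(N,i)\Downarrow(V,j)$ if evaluation of $N$, started with counter $i$, ends in $V$ with counter $j$. We use a domain-theoretic model, in which no measurability is needed.

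*The model.* For a cpo $X$, let $TX$ consist of the functions $\mathbb N\to(X\times\mathbb N)_\bot$, ordered pointwise, with $\mathbb N$ discrete. Put $\mathrm{ret}(d)(i)=(d,i)$. Let $(c\star k)(i)$ be $k(d)(j)$ if $c(i)=(d,j)$, and $\bot$ otherwise. Write $c\bullet c'=c\star(\varphi\mapsto c'\star\varphi)$.

Interpret $\mathsf R$ as $\mathbb R$ with the discrete order, and $A\to A'$ as the continuous maps $[\![A]\!]\to T[\![A']\!]$. For an environment $e$, put

$$[\![x]\!]e=\mathrm{ret}(e(x)),\qquad[\![\underline a]\!]e=\mathrm{ret}(a),\qquad[\![\mathsf{sample}]\!]e\,(i)=(s_i,i+1),$$

$$[\![\lambda x.B]\!]e=\mathrm{ret}\big(d\mapsto[\![B]\!]e[x\mapsto d]\big),\qquad[\![MN]\!]e=[\![M]\!]e\bullet[\![N]\!]e,$$

$$[\![\mathsf YM]\!]e=[\![M]\!]e\star\Big(G\mapsto\mathrm{ret}\big(\textstyle\bigsqcup_k\hat G^k(\bot)\big)\Big),\qquad\text{where }\hat G(\varphi)(d)=G(\varphi)\bullet\mathrm{ret}(d).$$

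Primitives sequence their arguments from left to right using $\star$. A conditional sequences its guard and then the selected branch.

Structural induction gives the substitution property:

$$[\![P]\!]e=\mathrm{ret}(d)\quad\Longrightarrow\quad[\![B[P/x]]\!]e=[\![B]\!]e[x\mapsto d].\tag{7}$$

Its hypothesis holds for values and for terms $\mathsf Y\lambda x.B$. It follows that the $\beta$-rule preserves denotations. So does the $\mathsf Y$-rule, because $\bigsqcup_k\hat G^k(\bot)$ is a fixed point of $\hat G$. The wrap rule preserves denotations because $\mathrm{ret}(G)\bullet\mathrm{ret}(\varphi)=G(\varphi)$. The other two deterministic rules are immediate. By compositionality, deterministic reductions at any position preserve denotations.

It remains to show that, for closed $N$,

$$S(N,s)=j<\infty\quad\Longleftrightarrow\quad[\![N]\!](0)=(d,j)\text{ for some }d.\tag{8}$$

The forward implication follows by induction on evaluation, using $[\![E[\mathsf{sample}]]\!](i)=[\![E[\underline{s_i}]]\!](i+1)$.

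*Adequacy.* For the converse, define relations $\lhd$ with closed values and $\preceq$ with closed terms, by induction on types:

- at type $\mathsf R$, $a\lhd\underline{a'}$ iff $a=a'$;
- $\varphi\lhd\lambda x.B$ iff $\varphi(d)\preceq B[P/x]$ for every $d$ and every closed term $P$ with $\mathrm{ret}(d)\preceq P$;
- $c\preceq N$ iff, whenever $c(i)=(d,j)$, we have $(N,i)\Downarrow(V,j)$ for some $V$ with $d\lhd V$.

Since evaluation is deterministic, both relations are closed under suprema of chains on the left. Also $\bot\lhd V$ at function types. Unfolding the definitions gives

$$c\preceq N\ \text{ and }\ c'\preceq N'\quad\Longrightarrow\quad c\bullet c'\preceq N\,N'.\tag{9}$$

We show by induction on $N$ that $[\![N]\!]e\preceq N\theta$ whenever $\theta$ is a substitution of closed terms with $\mathrm{ret}(e(x))\preceq\theta(x)$ for all free $x$. Applications use (9), and all other cases except $\mathsf Y$ follow directly from the definitions.

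For $\mathsf Y$, suppose that $G\lhd\lambda x.B$, and let $V=\lambda z.B[\mathsf Y\lambda x.B/x]\,z$. If $\varphi\lhd V$, then $\mathrm{ret}(\varphi)\preceq\mathsf Y\lambda x.B$, and so $G(\varphi)\preceq B[\mathsf Y\lambda x.B/x]$. By (9), $\hat G(\varphi)\lhd V$. Hence every $\hat G^k(\bot)$ is related to $V$, and so is their supremum. This settles the case.

Taking $N$ closed gives (8), and the lemma follows. □

### Proof of Lem. III.5

Replace the chosen occurrence of $\mathsf{sample}$ by a marker $\diamond$, treated as a non-value. Evaluate the marked term, stopping if it takes the form $E[\diamond]$.

At every stage the term contains at most one marker, and its position is admissible. To see this, consider the redex being contracted. A marker outside the redex keeps its position. A marker inside it cannot lie in the value argument of a $\beta$-redex or in the body of a $\mathsf Y$-redex, since those positions are inadmissible. It therefore lies in the function body of a $\beta$-redex or in a branch of a conditional. It is then either erased or kept as a single copy. In the latter case its new path is a subsequence of its old path, so it is still admissible.

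Each of these steps remains the CBV step when $\diamond$ is filled with $\mathsf{sample}$, and also when it is filled with $\underline a$. A marked value remains a value under both fillings.

Let $U$ be the set of sequences $u$ such that the marked evaluation consumes exactly $u$ and then reaches a term $E[\diamond]$. This set is Borel and prefix-free. For $u\in U$, the evaluations of $N$ on $u\,a\,t$ and of $N_a$ on $u\,t$ both reach $E[\underline a]$ with $t$ unread. The first has consumed one more entry, which proves (1). If no prefix of $s$ is in $U$, the two evaluations proceed in step throughout, which proves (2). □

## APPENDIX B. SUPPLEMENTARY MATERIALS FOR SEC. IV

### Proof of Lem. IV.1

By Lem. III.4, we may assume that every $\mathsf Y$ in $N$ is applied to an abstraction. Consider two variants of the model of App. A:

- $[\![\cdot]\!]_n$ replaces $\bigsqcup_k\hat G^k(\bot)$ by $\hat G^n(\bot)$;
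- $[\![\cdot]\!]^\circ$ interprets every term $\mathsf YM$ as $\bot$.

By continuity and structural induction, $[\![N]\!]$ is the supremum of the increasing chain $([\![N]\!]_n)_n$.

The substitution property (7) holds for $[\![\cdot]\!]^\circ$. So does the adequacy argument, with $\Downarrow$ restricted to evaluations containing no $\mathsf Y$-reduction, since the $\mathsf Y$ case is now vacuous. Thus, for closed $P$, if $[\![P]\!]^\circ(0)\ne\bot$ then $P$ terminates on $s$ without a $\mathsf Y$-reduction.

We claim that, for all environments $e$,

$$[\![N]\!]_n\,e\ \sqsubseteq\ [\![N^{[n+1]}]\!]^\circ e.\tag{10}$$

The proof is by structural induction, and only $N=\mathsf Y\lambda x.B$ needs attention. Put $B'=B^{[n+1]}$, and let

$$G(\varphi)=[\![B]\!]_n\,e[x\mapsto\varphi],\qquad H(\varphi)=[\![B']\!]^\circ e[x\mapsto\varphi].$$

By the induction hypothesis, $G\sqsubseteq H$. For $k\ge1$, the term $W_k(B')$ is an abstraction, so $[\![W_k(B')]\!]^\circ e=\mathrm{ret}(\varphi_k)$ for some $\varphi_k$. By (7), $\varphi_{k+1}=\hat H(\varphi_k)$. Therefore

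$$\varphi_{n+1}=\hat H^n(\varphi_1)\sqsupseteq\hat G^n(\bot),$$

which is (10).

If $N$ terminates on $s$, then (8) gives $[\![N]\!]_n(0)\ne\bot$ for all large $n$. By (10), $N^{[n+1]}$ then terminates on $s$ without a $\mathsf Y$-reduction. If $N$ is AST, this holds for almost every $s$, and dominated convergence gives $p(N^{[n]})\to0$. □
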